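# Learning from Unlabeled Data to Match the Detection Threshold of Any Polynomial-Size Scan in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scan statistic detects weak events by pooling evidence over well-chosen windows of nodes, but the structure that determines these windows, such as a contact network, is often unknown. We show that unlabeled examples can take the place of that structure. We assume independent standard Gaussian noise on $N$ nodes, and make no assumption on the distribution of the signals. Given a budget $M$ and error rates $\alpha$ and $\varepsilon$, our algorithm runs in time polynomial in $N$, $M$, $1/\alpha$ and $1/\varepsilon$, and returns a test with false positive rate at most $\alpha$. With probability $1-\varepsilon$ over training, the following holds for every family of $M$ unit-norm windows: the chance that a new signal reaches $\sqrt{2\log(M/\alpha)}+6\sqrt{\log(16/\varepsilon)}$ on some window and is missed is at most $\varepsilon$. Up to the constant in the second term, this is the Bonferroni guarantee of a scan that knows the windows. For fixed small error rates, the leading term is optimal when $M\le N$, and order $M$ examples are necessary when $\log M=o(\sqrt N)$. The output is a test rather than a graph, and the polynomial has a large degree.

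## 1 Introduction

An emerging outbreak may raise the counts at many locations by too little for any one of them to be noticed. It can still be detected if we know which locations to examine together. This knowledge usually comes from a map or a network. When the network is unknown, it is natural to seek a substitute in historical snapshots, even though these do not record which locations were affected.

Somanchi and Neill (2017) posed this problem and proposed learning a graph from such unlabeled examples. Their consistency theorems require signals so strong that an unconstrained scan already recovers the affected set exactly. Thus the theory stops short of the weak signals for which structure is needed. Their experiments also show that the learned graph often detects outbreaks sooner than the true graph. This suggests that the right benchmark is the *best* structure for the events at hand, whether or not it generated them. Can a learner compete efficiently with that benchmark when the signal is weak?

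We answer this question for Gaussian noise. A single polynomial-time algorithm attains the detection threshold of every scan with polynomially many windows, with the same leading constant (Theorem 1). It is not told the windows or the kind of structure they come from. The signal distribution is arbitrary: it may have infinite support, and events may contain any amount of activity outside the window that reveals them. Special cases include balls and small-cut sets in an unknown graph, and connected sets in an unknown graph of bounded degree.

Two ideas drive the proof. First, an unknown window can be exposed by a polynomial of degree about $\log M$, and we compress such polynomials one degree at a time. We show that whenever this compression could lose information about an event, the features already built detect that event. Second, after imaginary noise is added to the data, a polynomial only needs the right value at the *noise-free* signal to give a test with the sharp constant. We develop these ideas in §3 and §4, and give consequences and lower bounds in §6.

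### 1.1 Scan-Based Event Detection

We standardize the counts by their known baseline means and variances, giving a vector $X\in\mathbb R^N$. The null hypothesis is $X\sim N(0,I)$, and an event with signal $\theta$ gives $X\sim N(\theta,I)$. A *window* is a unit vector $a\in\mathbb R^N$. For a set $S$ of nodes, the usual window is $a=\mathbf 1_S/\sqrt{|S|}$, and $\langle a,X\rangle_+^2/2$ is then the log-likelihood ratio score of $S$.

A *scan* $\mathcal A$ is a list of windows $a_i$ with weights $w_i>0$ such that $\sum_i w_i\le1$. We say that it has *size at most $M$* if every $w_i\ge1/M$. Any $M$ windows with equal weights form such a scan. The Bonferroni test raises an alarm if $\langle a_i,X\rangle>\sqrt{2\log(1/(w_i\alpha))}$ for some $i$. Its false positive rate is at most $\alpha$, and it detects $\theta$ with probability at least $1-\varepsilon$ whenever, for some $i$,

$$\langle a_i,\theta\rangle\ \ge\ \sqrt{2\log\frac1{w_i\alpha}}+\sqrt{2\log\frac1\varepsilon}. \tag{1}$$

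Bounds of this form underlie much of the minimax theory of cluster detection (Arias-Castro et al., 2011).

## 2 Problem Formulation

We make two assumptions.

*(A1)* The training examples and the test example are independent copies of $X=\theta+Z$, where $\theta$ is drawn from an unknown distribution $\pi$ on $\mathbb R^N$. The signals $\theta$ are never observed.

*(A2)* The noise $Z\sim N(0,I)$ is independent of $\theta$.

Given $\alpha,\varepsilon\in(0,1)$, we define a threshold, and the set of signals that reach it on a scan $\mathcal A$:

$$\tau(w)=\sqrt{2\log\frac1{w\alpha}}+6\sqrt{\log\frac{16}\varepsilon},\qquad \mathcal E(\mathcal A)=\{\theta:\ \langle a_i,\theta\rangle\ge\tau(w_i)\text{ for some }i\}.$$

This differs from (1) only in the second term, which does not depend on the number of windows. Our goal is to detect the events in $\mathcal E(\mathcal A)$ without knowing $\mathcal A$.

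**Theorem 1.** *Assume (A1)–(A2), and let $L=2NM/(\alpha\varepsilon)$ for an integer $M\ge1$. Given only $N,M,\alpha,\varepsilon$ and the training examples, Algorithm 1 returns a randomized test $\psi$, where $\psi=1$ denotes an alarm. The numbers of examples, of training operations, and of operations needed to evaluate $\psi$ are at most $L^{C}$ for an absolute constant $C$. Moreover:*

*a) For every outcome of training, the false positive rate of $\psi$ is at most $\alpha$.*

*b) For every $\pi$, with probability at least $1-\varepsilon$ over training, every scan $\mathcal A$ of size at most $M$ satisfies*

$$\Pr\big(\theta\in\mathcal E(\mathcal A)\text{ and }\psi(X)=0\big)\le\varepsilon .$$

The budget $M$ is only an upper bound. If a much smaller scan suits the events, the learned test attains the lower threshold of that scan.

## 3 Theoretical Development

In this section we give the two lemmas on which the algorithm rests. We use the parameters

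$$\eta=\varepsilon/16,\qquad \ell=\log(1/\eta),\qquad d=\Big\lceil\big(\sqrt{\log(M/\alpha)}+3\sqrt\ell\big)^2\Big\rceil,\qquad D=\lceil L^{C_0}\rceil,$$

where $C_0$ is a sufficiently large absolute constant. We write $x\lesssim y$ if $x\le L^{c}y$ for an absolute constant $c$ that does not depend on $C_0$. Since $d=O(\log L)$, each of $N$, $M$, $1/\alpha$, $1/\varepsilon$ and $e^{O(d)}$ is $\lesssim1$. Any quantity that is $\lesssim D^{-1/4}$ can be made smaller than $\alpha\eta/M$ by the choice of $C_0$.

Let $Y,Y'$ denote fresh independent $N(0,I)$ vectors, and let $\xi$ have the law of $(Y+iY')/\sqrt2$. For $0<\rho<1$, a *$\rho$-view* of $X$ is

$$\zeta=\big(\rho X+\sqrt{1-\rho^2}\,Y+iY'\big)/\sqrt2 .$$

If $X\sim N(\theta,I)$, then $\zeta$ has the law of $\rho\theta/\sqrt2+\xi$. Repeated views of the same $X$ use independent $Y,Y'$. Polynomials on $\mathbb C^N$ are always holomorphic. We use three standard facts.

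*(F1)* For a polynomial $p$ and $\omega\in\mathbb C^N$, we have $E\,p(\omega+\xi)=p(\omega)$ and $E\log|p(\omega+\xi)|\ge\log|p(\omega)|$. Indeed, $\xi$ and $e^{i\phi}\xi$ have the same law, so we may average over $\phi$ and apply the mean value property and Jensen's formula to $z\mapsto p(\omega+z\xi)$.

*(F2)* For a tensor $T$ of order $t$, Wick's formula gives $E|\langle T,\xi^{\otimes t}\rangle|^2\le t!\,\|T\|_F^2$.

*(F3)* If $F$ is a vector of polynomials of degree at most $k$ in Gaussian variables and $q\ge2$, then $E\|F\|^q\le(q-1)^{kq/2}(E\|F\|^2)^{q/2}$. This is hypercontractivity (Janson, 1997, Chapter 5), extended to vectors by Minkowski's inequality.

The first lemma says that a polynomial which is large at the signal gives a large score on noisy data.

**Lemma 1.** *Let $p$ be a polynomial of degree at most $d$, let $s,u>0$, and put $\rho=(1+s)^{-1/2}$. If $\zeta_1,\dots,\zeta_D$ are $\rho$-views of $X\sim N(\theta,I)$, then*

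$$\Pr\Big(\frac1D\sum_{j}|p(\zeta_j)|^2<\tfrac12e^{-u}\,\big|p(\rho\theta/\sqrt2)\big|^2\Big)\le e^{-su}+4\cdot9^d/D .$$

The second lemma removes the events on which a given polynomial map is unusually large. Let $F$ be a vector of polynomials of degree at most $2d$, with $E\|F(\xi)\|^2\le b$. The procedure $\mathrm{Guard}(F,b)$ draws $D^5$ views of its input with $\rho=1/2$. It *fires* if any view has $\|F(\zeta)\|^2>D^{1/2}b$, and is otherwise *silent*.

**Lemma 2.** *Suppose that the input to $\mathrm{Guard}(F,b)$ is $N(\theta,I)$.*

*a) If $\theta=0$, it fires with probability at most $23^{24d}/D$.*

*b) If $E\|F(\theta/(2\sqrt2)+\xi)\|^2>2D^{1/2}b$, it is silent with probability at most $16\cdot81^{2d}/D^5$.*

Both lemmas are proved in the Appendix.

## 4 Learning the Detector

A window $a$ suggests the polynomial $\langle a,z\rangle^t/\sqrt{t!}$, with $t$ close to $\log M$. The space of all polynomials of that degree is too large to search. Algorithm 1 therefore builds at most $D$ features of each degree (§4.1), and then fits a quadratic score in these features (§4.2).

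To *split* an example $X$ is to form $X^\pm=(X\pm Y)/\sqrt2$. Given $\theta$, the two halves are independent, each with law $N(\theta/\sqrt2,I)$.

> **Algorithm 1** Learning a detector from unlabeled examples
>
> 1. Set $\Phi_0(z)=1$. For $t=1,\dots,d$, perform steps 2–4.
> 2. Form the candidate features $\Psi_t(z)=t^{-1/2}\,\Phi_{t-1}(z)\otimes z$ and the polynomial $q_t=\Psi_t^{\top}\Psi_t$. The *level-$t$ guards* are $\mathrm{Guard}(\Psi_t,DN)$ and $\mathrm{Guard}(q_t,4^dDN)$.
> 3. Split each of $D^4$ fresh examples. Run the level-$t$ guards on $X^+$, and draw a $\frac12$-view $\zeta$ of $X^-$. Let $\widehat\Sigma_t$ be the average over these examples of $\mathbf 1\{\text{both guards are silent}\}\,\mathrm{Re}\big[\Psi_t(\zeta)\Psi_t(\zeta)^{\top}\big]$.
> 4. Let the columns of $V_t$ be orthonormal eigenvectors for the $D$ largest eigenvalues of $\widehat\Sigma_t$, or for all of them if there are fewer. Set $\Phi_t=V_t^{\top}\Psi_t$.
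> 5. Using $D^4$ fresh examples, fit the score $\langle\widehat Q,K(X)\rangle$ described in §4.2.
> 6. Return the following test. Split the new example $X$ and run all $2d$ guards on $X^+$. Raise an alarm if a guard fires or if $\langle\widehat Q,K(X)\rangle\ge2/\alpha$.

The transposes in steps 2 and 3 involve no complex conjugation.

### 4.1 Feature Selection

By induction, $\Psi_t(z)=W_t^{\top}z^{\otimes t}/\sqrt{t!}$ for a real matrix $W_t$ with at most $DN$ columns, which are orthonormal. The same is true of $\Phi_t$, with matrix $W_tV_t$. Also $q_t(z)=\langle W_tW_t^{\top},z^{\otimes 2t}\rangle/t!$, and $\|W_tW_t^{\top}\|_F^2\le DN$. Hence (F2) gives, for every real vector $v$,

$$E|v^{\top}\Phi_t(\xi)|^2\le\|v\|^2,\qquad E\|\Psi_t(\xi)\|^2\le DN,\qquad E|q_t(\xi)|^2\le\binom{2t}{t}DN\le4^dDN. \tag{2}$$

Thus the guards satisfy the hypothesis of Lemma 2, whatever the training data. The last bound is the important one. At a real point, $q_t$ is the total energy of up to $DN$ features, yet under the null its typical size is only $\lesssim D^{1/2}$.

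For a window $a$, define

$$p_{a,t}(z)=\sqrt{t!}\;\Phi_t(a)^{\top}\Phi_t(z).$$

If nothing were discarded in step 4, this would equal $\langle a,z\rangle^t/\sqrt{t!}$. We say that $\theta$ is *lost for $a$* if, for some $1\le t\le d$,

$$\langle a,\theta\rangle\ge\sqrt t\qquad\text{and}\qquad p_{a,t}(\theta)<\frac{\langle a,\theta\rangle^t}{2\sqrt{t!}} .$$

**Proposition 1.** *With probability at least $1-\varepsilon/2$ over steps 1–4, the following holds for every window $a$. For a new example,*

$$\Pr(\theta\text{ is lost for }a\text{ and all guards are silent})\le\eta/M .$$

*Proof.* Fix $t$ and condition on the earlier levels, so that $\Psi_t$ is fixed. Let $\sigma_t(\theta)$ be the probability, given $\theta$, that both level-$t$ guards are silent on $X^+$. A $\frac12$-view of either half of $X$ has the law of $\theta/4+\xi$. Let $\mathcal G_t$ be the set of $\theta$ such that

$$E\|\Psi_t(\theta/4+\xi)\|^2\le2D^{3/2}N\qquad\text{and}\qquad E|q_t(\theta/4+\xi)|^2\le2\cdot4^dD^{3/2}N .$$

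By Lemma 2b, $\sigma_t(\theta)\lesssim D^{-5}$ for $\theta\notin\mathcal G_t$. For $\theta\in\mathcal G_t$, (F1) and (F3) give

$$\|\Psi_t(\theta/4)\|^2=q_t(\theta/4)=E\,q_t(\theta/4+\xi)\lesssim D^{3/4},\qquad E\|\Psi_t(\theta/4+\xi)\|^4\lesssim D^3. \tag{3}$$

Define the positive semidefinite matrix

$$\Sigma_t=E_{\theta\sim\pi}\big[\sigma_t(\theta)\,\mathbf 1\{\theta\in\mathcal G_t\}\,\Psi_t(\theta/4)\Psi_t(\theta/4)^{\top}\big].$$

By (3), its trace is $\lesssim D^{3/4}$, so its $(D+1)$st largest eigenvalue, if there is one, is $\lesssim D^{-1/4}$.

We next bound the estimation error. Let $\widetilde\Sigma_t$ be defined like $\widehat\Sigma_t$, with an extra factor $\mathbf 1\{\theta\in\mathcal G_t\}$ in each term. The two matrices differ only if the guards are silent on some example with $\theta\notin\mathcal G_t$. This has probability $\lesssim D^4\cdot D^{-5}$. Given $\theta$, the guards are independent of $\zeta$, and the entries of $\Psi_t\Psi_t^{\top}$ are polynomials. Thus $E\widetilde\Sigma_t=\Sigma_t$ by (F1), and (3) gives $E\|\widetilde\Sigma_t-\Sigma_t\|_F^2\lesssim D^3/D^4$. By Markov's inequality,

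$$\|\widehat\Sigma_t-\Sigma_t\|_F\le D^{-1/4}$$

except with probability $\lesssim D^{-1/2}$. Hence this bound holds at all $d$ levels with probability at least $1-\varepsilon/2$, and we assume from now on that it does.

Let $\Pi_t=I-V_tV_t^{\top}$ be the projection onto the discarded directions. For $\|u\|\le1$, Weyl's inequality shows that $u^{\top}\Pi_t\Sigma_t\Pi_tu$ is at most the $(D+1)$st eigenvalue of $\Sigma_t$ plus $2D^{-1/4}$. (If there is no such eigenvalue, then $\Pi_t=0$.) Since $\Psi_t(\theta)=4^t\Psi_t(\theta/4)$, we obtain

$$E\big[\sigma_t(\theta)\,\mathbf 1\{\theta\in\mathcal G_t\}\,(u^{\top}\Pi_t\Psi_t(\theta))^2\big]\lesssim D^{-1/4}\qquad\text{for all }\|u\|\le1. \tag{4}$$

Now fix a window $a$. Put $u_t=\sqrt{t!}\,\Psi_t(a)$, which has norm at most 1, and let $e_t=u_t^{\top}\Pi_t\Psi_t(\theta)$. Markov's inequality, (4), and the bound on $\sigma_t$ outside $\mathcal G_t$ give

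$$\Pr\Big(\max_{t\le d}|e_t|>\frac1{2d}\text{ and all guards are silent}\Big)\le\sum_{t\le d}E\Big[\sigma_t(\theta)\,\mathbf 1\Big\{|e_t|>\frac1{2d}\Big\}\Big]\lesssim D^{-1/4},$$

which is at most $\eta/M$.

It remains to show that $\theta$ is not lost when every $|e_t|\le1/(2d)$. Write $y=\langle a,\theta\rangle$. We have $p_{a,0}=1$, and the definition of $\Psi_t$ gives

$$p_{a,t}(\theta)=u_t^{\top}(I-\Pi_t)\Psi_t(\theta)=\frac{y}{\sqrt t}\,p_{a,t-1}(\theta)-e_t .$$

If $y\ge\sqrt t$, then $\sqrt{j!}\le y^j$ for all $j\le t$. Unrolling the recursion,

$$\frac{\sqrt{t!}}{y^t}\,p_{a,t}(\theta)=1-\sum_{j=1}^t\frac{\sqrt{j!}}{y^j}\,e_j\ \ge\ \frac12 .\qquad\square$$

### 4.2 Finding the Best Score

For each $t$, set $s_t=\sqrt{\ell/t}$ and $\rho_t=(1+s_t)^{-1/2}$. Given $X$, draw $\rho_t$-views $\zeta_1,\dots,\zeta_D$ and form

$$K_t(X)=\frac1D\sum_j\mathrm{Re}\big[\Phi_t(\zeta_j)\Phi_t(\zeta_j)^{*}\big],$$

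where $*$ is the conjugate transpose. For real $v$, the value $v^{\top}K_tv$ is the average of $|v^{\top}\Phi_t(\zeta_j)|^2$. Let $K^\circ$ be the block-diagonal matrix with blocks $K_1,\dots,K_d$, and let $m\le dD$ be its dimension. We cap its trace by setting

$$B=\frac4{\alpha\eta},\qquad K=K^\circ\cdot\min\Big\{1,\frac{2mB}{\operatorname{tr}K^\circ}\Big\}.$$

Let $\mathcal Q$ be the set of real positive semidefinite $m\times m$ matrices with trace at most 1. Under the null, (2) gives $EK^\circ\preceq I$, and therefore

$$\langle Q,K\rangle\ge0\quad\text{and}\quad E\langle Q,K\rangle\le1\qquad\text{for all }Q\in\mathcal Q. \tag{5}$$

Every $Q\in\mathcal Q$ thus gives a valid test. We choose among them by minimizing the convex loss

$$R(Q)=E\big(1-\tfrac\alpha4\langle Q,K(X)\rangle\big)_+,$$

where $X$ is distributed as a training example. Step 5 runs $D^4$ iterations of projected stochastic subgradient descent from $Q=0$, and $\widehat Q$ is the average iterate.

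**Proposition 2.** *For any features from steps 1–4, with probability at least $1-\varepsilon/2$ over step 5, every $Q\in\mathcal Q$ satisfies*

$$\Pr\big(\langle Q,K^\circ\rangle\ge2B\text{ and }\langle\widehat Q,K\rangle<2/\alpha\big)\le4\eta .$$

*Proof.* In Frobenius norm, $\mathcal Q$ lies in the unit ball, and the stochastic subgradients have norm at most $2m/\eta$. The standard bound for $n$ iterations with step size $\eta/(2m\sqrt n)$ is $E\,R(\widehat Q)-\min R\le2m/(\eta\sqrt n)$ (Shalev-Shwartz and Ben-David, 2014, Chapter 14). For $n=D^4$ this is $\lesssim1/D$. Thus $R(\widehat Q)\le\min R+\eta$ with probability at least $1-\varepsilon/2$, and we assume that this holds.

Given $Q$, let $H$ be the event in the statement, and put $Q'=(Q+I/m)/2\in\mathcal Q$. On $H$ we have $\langle Q',K\rangle\ge B$, because either $K=K^\circ$ or $\operatorname{tr}K=2mB$.

Now consider $Q''=(1-\eta)\widehat Q+\eta Q'$. On every example, its loss exceeds that of $\widehat Q$ by at most $\eta$. On $H$, its loss is 0 since $\eta B=4/\alpha$, while the loss of $\widehat Q$ exceeds $1/2$. Hence

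$$-\eta\le R(Q'')-R(\widehat Q)\le\eta-\Pr(H)/2 .\qquad\square$$

### 4.3 Computational Complexity Analysis

We count real arithmetic operations and Gaussian draws, and charge $O(n^3)$ for a symmetric $n\times n$ eigendecomposition. The algorithm uses $(d+1)D^4$ examples. It never forms $W_t$ or $z^{\otimes t}$. The recursion in steps 2 and 4 evaluates all features at one point in $O(dD^2N)$ operations, and each guard needs $D^5$ such evaluations. Step 4 diagonalizes a matrix of dimension at most $DN$, and each projection onto $\mathcal Q$ diagonalizes one of dimension at most $dD$. Training and testing therefore take $D^{O(1)}=L^{O(1)}$ operations. We have not tried to optimize the exponent.

### 4.4 Detection Power of the Learned Test

*Proof of Theorem 1.* The running time was bounded in §4.3. For part a), Lemma 2a shows that under the null some guard fires with probability at most $2d\cdot23^{24d}/D\le\alpha/2$. By (5) and Markov's inequality, the score reaches $2/\alpha$ with probability at most $\alpha/2$.

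For part b), assume the conclusions of Propositions 1 and 2, which hold together with probability at least $1-\varepsilon$. Let $\mathcal A$ be any scan of size at most $M$. For each of its windows, define

$$\lambda_i=\log\frac1{w_i\alpha},\qquad t_i=\Big\lceil\big(\sqrt{\lambda_i}+3\sqrt\ell\big)^2\Big\rceil\le d,\qquad v_i=\sqrt{t_i!}\;\Phi_{t_i}(a_i).$$

Regard $v_i$ as a vector in $\mathbb R^m$ supported on block $t_i$. Since $\|v_i\|\le1$, the matrix $Q=\sum_iw_iv_iv_i^{\top}$ belongs to $\mathcal Q$.

Fix $\theta\in\mathcal E(\mathcal A)$ that is not lost for any window of $\mathcal A$. We claim that

$$\Pr\big(\langle Q,K^\circ\rangle<2B\ \big|\ \theta\big)\le2\eta. \tag{6}$$

Choose $i$ with $y=\langle a_i,\theta\rangle\ge\tau(w_i)$, and drop the index $i$. Since $\ell\ge1$, we have $\sqrt t\le\sqrt\lambda+\frac{19}6\sqrt\ell$. Therefore

$$\frac y{\sqrt2}\ge\sqrt\lambda+3\sqrt{2\ell}\ge\sqrt t+\sqrt\ell,\qquad\text{and so}\qquad\frac{y^2}2\ge t+\sqrt{\ell t}=\frac t{\rho_t^2}.$$

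In particular $y\ge\sqrt t$. The polynomial $p_{a,t}=v^{\top}\Phi_t$ is homogeneous of degree $t$, and $\theta$ is not lost for $a$. Using $t!\le e^{1-t}t^{t+1/2}$, we obtain

$$\big|p_{a,t}(\rho_t\theta/\sqrt2)\big|^2\ge\frac{(\rho_t^2y^2/2)^t}{4\,t!}\ge\frac{t^t}{4\,t!}\ge\frac{e^{t-1}}{4\sqrt t}.$$

Apply Lemma 1 with $s=s_t$ and $u=\sqrt{\ell t}$, so that $e^{-su}=\eta$. With probability at least $1-2\eta$,

$$\langle Q,K^\circ\rangle\ge w\,v^{\top}K_tv\ge\frac w{8e}\exp\big(t-\sqrt{\ell t}-\log\sqrt t\big).$$

Since $\log\sqrt t\le\sqrt{\ell t}$, the exponent is at least

$$\sqrt t\big(\sqrt t-2\sqrt\ell\big)\ge\big(\sqrt\lambda+3\sqrt\ell\big)\big(\sqrt\lambda+\sqrt\ell\big)\ge\lambda+3\ell .$$

Thus $\langle Q,K^\circ\rangle\ge1/(8e\alpha\eta^3)$. This is at least $8/(\alpha\eta)=2B$, because $\eta^{-2}\ge256>64e$. This proves (6).

If $\theta\in\mathcal E(\mathcal A)$ and no alarm is raised, then one of three things has happened.

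1. The guards are silent and $\theta$ is lost for one of the at most $M$ windows. By Proposition 1, this has probability at most $\eta$.
2. The signal is not lost for any window, but $\langle Q,K^\circ\rangle<2B$. By (6), this has probability at most $2\eta$.
3. We have $\langle Q,K^\circ\rangle\ge2B$ but $\langle\widehat Q,K\rangle<2/\alpha$. By Proposition 2, this has probability at most $4\eta$.

The total is at most $7\eta<\varepsilon$. $\square$

## 5 Related Work

The spatial scan statistic is due to Kulldorff (1997). Its detection limits for a *known* family of clusters were studied by Arias-Castro et al. (2008, 2011) and Addario-Berry et al. (2010). Network inference methods learn from infection times or affected sets (Gomez-Rodriguez et al., 2010; Angluin et al., 2010; Amin et al., 2014), in some cases with noisy times (Hoffmann and Caramanis, 2019). Closest to our problem are Somanchi and Neill (2017), discussed in §1, and Singh et al. (2010). The latter learn a transform for detecting weak patterns from snapshots, assuming a hierarchical dependence model.

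Compressing tensor powers one degree at a time is the implicit moment method of Liu and Li (2022), which was generalized by Diakonikolas and Kane (2024). Do and Dao (2026) give polynomial-time density estimation for finite Gaussian location mixtures, and also add imaginary noise to the observations, a classical way to obtain unbiased estimates of powers. These algorithms run in time polynomial in the number of mixture components, which bounds the rank of the moment matrices. In our setting the number of components is unbounded and the moment matrices can have full rank.

Bakshi et al. (2024, Theorem 1.5), building on Cramer et al. (2010), use sequential spectral truncation without a rank assumption to learn matrix product states agnostically. There the discarded eigenvalues are small because a quantum state has trace 1. Our moment matrices have no such normalization. The guards supply the trace bound (3) in its place, by detecting the events that would violate it. This step, and the lossless passage from noise-free values to test scores in Lemma 1, are the ingredients that we believe to be new. The perturbation argument in Proposition 2 is modeled on the competitive optimality of log-optimal portfolios (Bell and Cover, 1980).

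## 6 Consequences and Limits

Throughout this section we assume (A1)–(A2). We say that a class of signals is *covered* if it lies in $\mathcal E(\mathcal A)$ for some scan $\mathcal A$ of size at most $M$. Theorem 1 then bounds by $\varepsilon$ the probability that a new signal is in the class and is missed.

### 6.1 Events on an Unknown Graph

**Corollary 1.** *For every graph $G$ on the $N$ nodes, each of the following classes is covered. The learner is not given $G$.*

*a) If $M\ge N^2$: signals with $\sum_{j\in S}\theta_j\ge\tau(N^{-2})\sqrt{|S|}$ for some ball $S$ of $G$.*

*b) If $G$ has maximum degree $\Delta\ge1$ and $M\ge N(e\Delta)^r$ for an integer $r\ge1$: signals that are at least $\mu$ on some connected set of at least $r$ nodes, where $\mu\sqrt r\ge\tau(N^{-1}(e\Delta)^{-r})$.*

*c) If $G$ is connected and $M\ge N^2$: signals that are at least $\mu$ on some set $S$ with at most $c$ boundary edges, where $\mu\sqrt{|S|/(c+1)}\ge\tau(N^{-2})$.*

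*Proof.* For a), there are at most $N^2$ balls. For b), every such set contains a connected set of exactly $r$ nodes, and there are at most $N(e\Delta)^r$ of these (Borgs et al., 2013). For c), we follow Padilla et al. (2018) and order the nodes by depth-first search. The search crosses each tree edge twice, so membership in $S$ changes at most $2c$ times along this order. Hence $S$ contains an interval of at least $|S|/(c+1)$ nodes, and there are at most $N^2$ intervals. $\square$

To interpret these bounds, fix $\alpha$ and $\varepsilon$. Without structure, an event on $k\le N^{1/2-\delta}$ nodes needs a per-node signal of order $\sqrt{\log N}$ (Donoho and Jin, 2004). By part a), a $k$-node ball needs only $(2+o(1))\sqrt{(\log N)/k}$. In part b), fix $\Delta$ and $\kappa>0$, and take $r=\lceil\kappa\log N/\log(e\Delta)\rceil$. Then $M$ can be polynomial in $N$, and the constant signal $\sqrt{2(1+1/\kappa)\log(e\Delta)}+o(1)$ suffices. The same learned test has these guarantees for every graph, including any that describes the events better than the true one.

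### 6.2 Scans Calibrated by Simulation

When windows overlap heavily, Bonferroni thresholds are conservative, and practitioners calibrate the scan by simulating its null maximum. The learned test also competes with this calibration, up to a constant factor for fixed error rates.

**Corollary 2.** *Let $\mathcal T\subset\mathbb R^N$ contain $0$, with $2\le|\mathcal T|\le M^{1/8}$, and let $g=E\max_{a\in\mathcal T}\langle a,Z\rangle$. For an absolute constant $C$, the signals with $\max_{a\in\mathcal T}\langle a,\theta\rangle>Cg\sqrt{\log(2/(\alpha\varepsilon))}$ are covered.*

*Proof.* The majorizing measure theorem (Talagrand, 2014, Chapter 2) gives sets $T_n\subset\mathcal T$ with $|T_0|=1$ and $|T_n|\le2^{2^n}$, such that $\sum_n2^{n/2}\operatorname{dist}(a,T_n)=O(g)$ for all $a\in\mathcal T$. The diameter of $\mathcal T$ is at most $\sqrt{2\pi}\,g$, so we may take $T_0=\{0\}$. We may also take $T_{n_*}=\mathcal T$, where $n_*\ge1$ is least with $2^{2^{n_*}}\ge|\mathcal T|$.

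Form a scan from the normalized nonzero differences between points of $T_n$ and $T_{n-1}$, for $1\le n\le n_*$, each with weight $2^{-2^{n+2}}$. These weights sum to less than 1, and each is at least $|\mathcal T|^{-8}$. Passing through the nearest points of the successive $T_n$, every $a\in\mathcal T$ is a sum of such differences $b_n$ with $\sum_n2^{n/2}\|b_n\|=O(g)$. If $\theta\notin\mathcal E(\mathcal A)$ for this scan, then

$$\langle a,\theta\rangle\le\sum_n\|b_n\|\,\tau\big(2^{-2^{n+2}}\big)=O\Big(g\sqrt{\log(2/(\alpha\varepsilon))}\Big).\qquad\square$$

### 6.3 Contaminated Training Data and Time to Detection

Suppose that only a fraction $f$ of the examples contain an event. This simply gives $\pi$ an atom at 0. Running the algorithm with $f\varepsilon$ in place of $\varepsilon$ bounds the probability in Theorem 1b by $\varepsilon$, conditionally on an event being present.

Similarly, suppose that outbreaks last $T$ days, and that each training example shows an independent outbreak on a uniformly random day. Run the algorithm with $\varepsilon/T$ in place of $\varepsilon$, and sum Theorem 1b over the days. With probability at least $1-\varepsilon$, a new outbreak then triggers an alarm no later than the first day on which its signal enters $\mathcal E(\mathcal A)$. In both cases $\tau$ is computed with the smaller value of $\varepsilon$.

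### 6.4 Lower Bounds

Standard second-moment arguments show that neither the leading constant nor a polynomial dependence on $M$ can be avoided. Part a) below is classical (Ingster and Suslina, 2003).

**Theorem 2.** *a) Let $M\le N$ and $y=\sqrt{2\log M}-\beta\ge0$, where $\beta>0$. Let $\theta$ equal $y$ at one node chosen uniformly from the first $M$, and 0 elsewhere. Every test with false positive rate at most $\alpha$ has power at most $\alpha+e^{-\beta^2/4}$, even if it knows $\pi$.*

*b) Let $k^2\le N/2$. Consider any learner that sees $J$ examples together with their signals, and always returns a test with false positive rate at most $\alpha$. There are $k$-node sets $S_1,\dots,S_M$ such that, when $\theta=\mathbf 1_{S_I}$ for a uniform index $I$, its expected power is at most $\alpha+J/M+k/\sqrt N$.*

*Proof.* For a), the likelihood ratio is $\Lambda=M^{-1}\sum_{j\le M}e^{yX_j-y^2/2}$. Let $\Lambda'$ keep only the terms with $X_j\le y+\beta$. Under the null, $E(\Lambda-\Lambda')=1-E\Lambda'\le\frac12e^{-\beta^2/2}$. Bounding the indicator of $X_j\le y+\beta$ by $e^{y(y+\beta-X_j)}$ gives $\operatorname{Var}\Lambda'\le M^{-1}e^{y^2/2+y\beta}=e^{-\beta^2/2}$. Hence the total variation distance $\frac12E|\Lambda-1|$ is at most $e^{-\beta^2/4}$.

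For b), draw the sets independently and uniformly. Except with probability at most $J/M$, the index of the test example did not occur in training. In that case its set is uniform and independent of the training data. For independent uniform $k$-sets $S,S'$, the chi-square divergence of such an example from the null is

$$E\,e^{|S\cap S'|}-1\le\big(1+(e-1)k/N\big)^k-1\le4k^2/N,$$

by the comparison of sampling with and without replacement (Hoeffding, 1963). The total variation distance is therefore at most $k/\sqrt N$. The bound holds on average over the sets, and so it holds for some choice of them. $\square$

If $k=\lceil\tau(1/M)^2\rceil$, every signal in part b) is covered, so the guarantee of Theorem 1 implies expected power at least $1-2\varepsilon$. Hence, for fixed $\alpha+2\varepsilon<1$ and $\log M=o(\sqrt N)$, any algorithm with that guarantee needs $\Omega(M)$ examples, even with labels and unlimited computation.

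## 7 Conclusions and Future Work

We have shown that, in Gaussian noise, polynomially many unlabeled examples and polynomial time suffice to reach the detection threshold of any polynomial-size scan. No model of the events is required, and the leading constant of the threshold is preserved.

Several questions remain open. The learned test does not report the affected nodes or an interpretable graph, and its running time is too large for direct use. Our guarantee concerns events whose signal alone reaches the threshold in some window. A scan can also detect an event through favorable noise in one of many weakly affected windows, and we do not show that this part of its power is matched. Finally, our proofs use the Gaussian model throughout, and an analogue for small Poisson counts would be valuable for disease surveillance.

## Appendix: Proofs of Lemma 1 and Lemma 2

Both proofs use the reverse hypercontractive inequality of Borell (1982). Let $U_\rho h(x)=E\,h(\rho x+\sqrt{1-\rho^2}\,Y)$ on a standard Gaussian space. If $h\ge0$ is integrable, $s>0$, $0\le r<1$ and $\rho^2\le(1-r)/(1+s)$, then

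$$E\,(U_\rho h)^{-s}\le\|h\|_r^{-s},$$

where $\|h\|_r=(Eh^r)^{1/r}$ for $r>0$ and $\|h\|_0=\exp(E\log h)$.

Let $\zeta$ be a $\rho$-view of $X=\theta+Z$, put $\omega=\rho\theta/\sqrt2$, and let $f\ge0$ be a function on $\mathbb C^N$ of polynomial growth. Define $h(x,x')=f(\omega+(x+ix')/\sqrt2)$ on $\mathbb R^{2N}$. Write the imaginary noise as $Y'=\rho Z'+\sqrt{1-\rho^2}\,Y''$, with $Z',Y''$ independent standard Gaussian vectors. Then $E[f(\zeta)\mid X]=E[U_\rho h(Z,Z')\mid Z]$. Since $x\mapsto x^{-s}$ is convex, Jensen's inequality and Borell's inequality give

$$E\Big[\big(E[f(\zeta)\mid X]\big)^{-s}\Big]\le\|f(\omega+\xi)\|_r^{-s}\qquad\text{whenever }\rho^2\le\frac{1-r}{1+s}. \tag{7}$$

*Proof of Lemma 1.* We may assume that $p(\omega)\ne0$. Let $\gamma(X)=E[\,|p(\zeta)|^2\mid X]$. By (7) with $r=0$, and then (F1),

$$E\,\gamma(X)^{-s}\le\exp\big(-s\,E\log|p(\omega+\xi)|^2\big)\le|p(\omega)|^{-2s}.$$

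Markov's inequality gives $\Pr(\gamma(X)<e^{-u}|p(\omega)|^2)\le e^{-su}$. Given $X$, the value $p(\zeta)$ is a polynomial of degree at most $d$ in $(Y,Y')$, so $E[\,|p(\zeta)|^4\mid X]\le9^d\gamma(X)^2$ by (F3). By Chebyshev's inequality, the average over $D$ views falls below $\gamma(X)/2$ with probability at most $4\cdot9^d/D$. $\square$

*Proof of Lemma 2.* For a), each view has the law of $\xi$. By (F3) with $q=24$, we have $E\|F(\xi)\|^{24}\le23^{24d}b^{12}$. Thus a given view exceeds the threshold with probability at most $23^{24d}D^{-6}$, and we take a union bound over the $D^5$ views.

For b), let $f$ be the indicator of $\{z:\|F(z)\|^2>D^{1/2}b\}$, and note that $\omega=\theta/(2\sqrt2)$. The Paley–Zygmund inequality and (F3) give

$$E f(\omega+\xi)\ge\frac{(E\|F(\omega+\xi)\|^2)^2}{4\,E\|F(\omega+\xi)\|^4}\ge\frac1{4\cdot81^d}.$$

Let $\gamma(X)=E[f(\zeta)\mid X]$. Given $X$, the guard is silent with probability $(1-\gamma(X))^{D^5}\le1/(D^5\gamma(X))$. Now apply (7) with $s=1$ and $r=\rho=1/2$. Since $f$ is an indicator, $\|f(\omega+\xi)\|_{1/2}=(Ef(\omega+\xi))^2$, and so $E[1/\gamma(X)]\le16\cdot81^{2d}$. $\square$
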